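# Kernel-based functional principal components without truncation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that the complete Karhunen–Loève expansion of a process can be estimated from $n$ fully observed trajectories. We assume independent sub-Gaussian scores, the usual spacing of the eigenvalues, and a nondegenerate covariance of Sacks–Ylvisaker type, of integer order $m$, with $2m+\beta$ derivatives off the diagonal. For $\beta>1$, the squared error of a kernel estimate, summed over all the infinitely many eigenfunctions, is of order $n^{-(2\beta-2)/(2\beta+1)}$. This rate is minimax, and no estimate is uniformly consistent if $\beta\le1$. For Gaussian data and $\beta>0$, the same method estimates the law of the process in total variation at the minimax rate. Over the same class, principal component analysis of curves smoothed by any non-random linear smoother fails beyond indices of order $\sqrt n$.

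*MSC:* primary 62H25; 62R10; secondary 62G05

*Keywords:* Functional principal components; Kernel methods; Karhunen–Loève expansion; Minimax rates; Total variation

## 1. Introduction

When each observation is a curve, the variability of the population is described by the Karhunen–Loève expansion $X=\sum_j\lambda_j^{1/2}\xi_j\phi_j$. It has infinitely many terms, while the empirical covariance operator of $n$ curves has rank at most $n$. Estimates of the expansion are therefore truncated.

Dauxois et al. (1982) found the limit law of each fixed empirical eigenfunction. Smooth estimates were proposed by Rice and Silverman (1991) and Silverman (1996), using penalties, and by Boente and Fraiman (2000), who smoothed the trajectories with a kernel. Boente and Fraiman showed that, for small bandwidths, smoothing leaves the limit law unchanged. They noted the absence of a trade-off between bias and variance, and left the choice of bandwidth open. On whether smoothing helps at all, they referred to the second order calculations of Pezzulli and Silverman (1993).

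Later work lets the index grow. For polynomially decaying eigenvalues, the squared error of the $j$th empirical eigenfunction is of order $j^2/n$, which is optimal over rotation invariant classes (Hall and Horowitz, 2007; Wahl, 2022; Jirak and Wahl, 2023). This rate is also the benchmark for discretely observed curves (Zhou et al., 2025; Bourarach et al., 2026; Yan and Yao, 2026). These results give consistency for at most $o(\sqrt n)$ components.

In this paper we ask whether smoothing can recover the whole expansion. We keep the noise-free continuous observations of Boente and Fraiman. We consider nondegenerate processes whose $(m-1)$th derivative is locally like a Brownian motion and whose covariance has $2m+\beta$ derivatives off the diagonal. With losses truncated at one, we obtain the following minimax rates. The first line is for Gaussian data. The other two assume independent sub-Gaussian scores and the usual eigenvalue spacing.

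| Loss | Minimax rate | Uniform consistency is possible exactly when |
|---|---|---|
| squared total variation between laws | $n^{-\beta/(\beta+1)}$ | $\beta>0$ |
| $\sup_{j\ge1}\lvert\hat\phi_j-\phi_j\rvert^2$ | $(\log n/n)^{(\beta-1)/\beta}$ | $\beta>1$ |
| $\sum_{j\ge1}\lvert\hat\phi_j-\phi_j\rvert^2$ | $n^{-(2\beta-2)/(2\beta+1)}$ | $\beta>1$ |

Thus, for large $\beta$, all the components together cost little more than the first one. For $0<\beta\le1$, the law can be estimated but its system of principal components cannot.

The threshold has a simple explanation. Rotating $\phi_j$ towards $\phi_{j+1}$ by a fixed angle is undetectable when $j\gg\sqrt n$, but it changes the covariance by a function of Hölder norm about $j^{\beta-1}$. For $\beta>1$ such rotations leave the class. High order eigenfunctions also react strongly to the singularity of the covariance on the diagonal, but this singularity can be read from one trajectory. The main work is to show that, once it is fixed, the entire eigenbasis is stable.

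Several ingredients are known. The covariance model goes back to Sacks and Ylvisaker (1966); see also Ritter et al. (1995). The recovery of the singularity by quadratic variation is due to Baxter (1956), and the role of such parameters is developed in Stein (1999). Smoothing on one side of the diagonal is used by Mohammadi and Panaretos (2024) and Berger and Holzmann (2024), and for eigenfunctions of fixed index by Holzmann and Wilk (2026). Section 3.1 adapts Birkhoff's method for differential operators (Naimark, 1967), which Nazarov and Nikitin (2004) applied to Gaussian processes. Proposition 2 is a relative perturbation bound in the spirit of Jirak and Wahl (2023).

Section 3 defines the estimate. Section 4 gives its rates, a data-driven bandwidth, its asymptotic distribution and the lower bounds. It also shows that smoothing the curves cannot replace our construction, and that the scores cannot merely be uncorrelated.

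## 2. Notation and background

Let $X_1,\dots,X_n$ be independent copies of a centred process $X$ on $[0,1]$ with continuous trajectories. Denote its covariance function and operator by $\gamma$ and $\Gamma$, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ and orthonormal eigenfunctions $\phi_j$. We write $(\cdot,\cdot)$ and $|\cdot|$ for inner products and norms in $L^2$ and $\ell^2$. The operator and Hilbert–Schmidt norms are $\|\cdot\|$ and $\|\cdot\|_{\mathscr F}$.

Fix an integer $m\ge1$ and numbers $\beta\ge0$, $L\ge3$. Let $T=\{(t,s):0\le t\le s\le1\}$. Partial derivatives $\gamma^{(r,r')}$ are taken within $T$.

**A1.** $\gamma\in C^{2m-2}([0,1]^2)$, its norm in the Hölder space $C^{2m+\beta}(T)$ is at most $L$, and
$$a(t):=\gamma^{(m,m-1)}(t,t)-\gamma^{(m-1,m)}(t,t)\ge1/L .$$

Under A1, $X$ has $m-1$ mean square derivatives. Let $\mathcal B$ be the set of pairs $(e,r)$, with $e\in\{0,1\}$ and $0\le r<m$, such that $X^{(r)}(e)=0$ a.s. Let $H^m_{\mathcal B}$ consist of the functions in the Sobolev space $H^m$ with $f^{(r)}(e)=0$ for $(e,r)\in\mathcal B$.

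**A2.** Every $f\in H^m_{\mathcal B}$ belongs to the reproducing kernel Hilbert space of $\gamma$, with squared norm at most $L\{\sum_{r<m}f^{(r)}(0)^2+|f^{(m)}|^2\}$.

**A3.** The scores $\xi_j=\lambda_j^{-1/2}(X,\phi_j)$ are independent and $E\exp(\xi_j^2/L)\le2$.

**A4.** $\lambda_j-\lambda_{j+1}\ge L^{-1}j^{-2m-1}$ for all $j$.

Let $\mathcal P$ be the class of laws satisfying A1–A4. Let $\mathcal G$ be the class of Gaussian laws satisfying A1 and A2; these satisfy A3. Constants $c,C>0$ depend only on $m,\beta,L$ and the choices $K_\pm,p$ of Section 3.

Condition A2 excludes linear constraints on $X$ other than vanishing boundary values. Conditions A1 and A2 hold, for every $\beta$ and some $L$, for Brownian motion and its integrals, the Brownian bridge, and the Ornstein–Uhlenbeck and half-integer Matérn processes. They persist when these examples undergo a smooth change of time or are multiplied by a smooth positive function. By Proposition 1 below, for a single covariance with $\beta\ge1$, A4 only asks that the eigenvalues be simple.

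We work with the $m$th derivative of $X$ together with its initial values. Give $\mathbb I=\{-m,\dots,-1\}\cup[0,1]$ counting plus Lebesgue measure, and let $\mathbb H=L^2(\mathbb I)$. Define an isomorphism $D:H^m\to\mathbb H$ by
$$Df(r-m)=f^{(r)}(0)\quad(r<m),\qquad Df(t)=f^{(m)}(t)\quad(t\in[0,1]).$$
Let $J=D^{-1}$, regarded as a map into $L^2(0,1)$. Let $\kappa$ be the symmetric kernel on $\mathbb I^2$ with
$$\kappa(t,s)=\gamma^{(m,m)}(t,s)\ \text{on }T,\quad \kappa(r-m,s)=\gamma^{(r,m)}(0,s),\quad \kappa(r-m,r'-m)=\gamma^{(r,r')}(0,0).$$
Set $a=0$ at the negative points, and identify kernels with their integral operators.

For a step function $f$ on $\mathbb I$, put $Z(f)=\sum_{r<m}f(r-m)X^{(r)}(0)+\int_0^1f\,dX^{(m-1)}$. Integration over the two halves of $[t,s]^2$ gives
$$E\{X^{(m-1)}(s)-X^{(m-1)}(t)\}^2=\int_t^sa+\iint_{[t,s]^2}\kappa .$$
The other covariances among initial values and disjoint increments are integrals of $\kappa$. Hence $Z$ extends to $\mathbb H$, and
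$$E\,Z(f)Z(g)=(f,\Sigma g),\qquad \Sigma f=af+\kappa f,\qquad \Gamma=J\Sigma J^*, \tag{1}$$
the last identity being Taylor's formula $(X,f)=Z(J^*f)$.

Let $\Pi$ be the orthogonal projection onto $D(H^m_{\mathcal B})$. Its kernel is spanned by the vectors representing the boundary values in $\mathcal B$. These are polynomials on $[0,1]$, and $Z$ vanishes on them, so $\Sigma=\Pi\Sigma\Pi$. By A2, every $g=\Pi g$ equals $\Sigma^{1/2}w$ for some $w$ with $|w|^2\le L|g|^2$. Then $|g|^2=(w,\Sigma^{1/2}g)\le L^{1/2}|g|\,|\Sigma^{1/2}g|$. Since the singular values of $J\Pi$ are of order $j^{-m}$, we get
$$L^{-1}\Pi\le\Sigma\le C\Pi,\qquad cj^{-2m}\le\lambda_j\le Cj^{-2m}. \tag{2}$$
As $H^m_{\mathcal B}$ is dense in $L^2(0,1)$, $\Gamma$ is injective and $\{\phi_j\}$ is a basis.

Put $\psi_j=\lambda_j^{-1/2}\Pi J^*\phi_j$, so that $Z(\psi_j)=\xi_j$. By (2), $|\sum c_j\psi_j|^2\le L\sum c_j^2$. Duality and (1) give
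$$\sum_j(f,\psi_j)^2\le L|f|^2,\qquad \Sigma\psi_j=\lambda_j^{1/2}D\phi_j. \tag{3}$$

Write $f\odot g$ for the symmetrized tensor product and $\|F\|_0$ for the norm of $L^2(\mathbb I^2)$. Let $Z_i$ correspond to $X_i$, and define a linear map $\mathbb G_n$ by
$$\mathbb G_n(f\odot g)=\frac1n\sum_{i=1}^nZ_i(f)Z_i(g)-(f,\Sigma g).$$
The Hanson–Wright inequality (Rudelson and Vershynin, 2013) concerns a quadratic form with matrix $A$ in independent centred variables satisfying the bound in A3. It states that the form is within $C(\|A\|_{\mathscr F}\sqrt x+\|A\|x)$ of its mean with probability at least $1-2e^{-x}$. Each $Z(f)$ is a series in the scores, with coefficients of $\ell^2$ norm at most $C|f|$. So under A3, $\mathbb G_n$ extends to all symmetric $F\in L^2(\mathbb I^2)$, with
$$E\,\mathbb G_n(F)^2\le \frac{C\|F\|_0^2}{n},\qquad P\Big\{|\mathbb G_n(F)|>C\|F\|_0\Big(\sqrt{\frac xn}+\frac xn\Big)\Big\}\le2e^{-x}. \tag{4}$$

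**Lemma 1.** *Under A1–A3, one trajectory determines $m$ and $a$ almost surely. The set of $(e,r)$ with $X_i^{(r)}(e)=0$ for all $i\le n$ equals $\mathcal B$ with probability at least $1-2me^{-cn}$.*

**Proof.** By A3, $EZ(f)^4\le C\{EZ(f)^2\}^2$. Kolmogorov's criterion then shows that the trajectories are $C^{m-1}$. For dyadic $t$, sum the squared increments of $X^{(m-1)}$ over the grid of mesh $2^{-i}$ in $[0,t]$. By (1) and (4), the sum has mean $\int_0^ta+O(2^{-i})$ and variance $O(2^{-i})$. It therefore converges a.s. to $\int_0^ta$. In particular the trajectories are not $C^m$, which identifies $m$. Finally, the moment inequality gives $P\{X^{(r)}(e)\ne0\}\ge c$ for $(e,r)\notin\mathcal B$. □

Thus $m$, $a$ and $\Pi$ are computed from the data. We argue from now on as if they were known, since the exceptional event affects none of our conclusions.

## 3. A two-kernel approach

Let $K_-$ and $K_+$ be $C^\infty$ probability densities with compact supports in $(0,\frac12)$ and $(\frac12,1)$. For $0<\tau\le\frac12$ and $t\in[0,1]$, let
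$$k^\pm_{\tau,t}(s)=\frac1\tau K_\pm\Big(\frac{s-(1-\tau)t}{\tau}\Big).$$
Then $Z_i(k^\pm_{\tau,t})=(-1)^m\int(k^\pm_{\tau,t})^{(m)}X_i$ is a kernel-smoothed $m$th derivative of $X_i$. For negative $x\in\mathbb I$, let $k^\pm_{\tau,x}$ be the indicator of $\{x\}$.

Fix an integer $p\ge\max(1,\beta)$ and put $c_\nu=(-1)^{\nu+1}\binom p\nu$. For a bandwidth $0<h\le1/(2p)$, define a symmetric kernel by
$$\hat\kappa_h(x,y)=\sum_{\nu=1}^pc_\nu\,\frac1n\sum_{i=1}^nZ_i(k^-_{\nu h,x})\,Z_i(k^+_{\nu h,y}),\qquad x\le y .$$
Our estimate of the covariance operator is
$$\hat\Gamma_h=J\,\Pi\,(a+\hat\kappa_h)\,\Pi\,J^*, \tag{5}$$
where $a$ acts by multiplication. Since $\hat\kappa_h$ is compact, $\hat\Gamma_h$ has infinitely many positive eigenvalues $\hat\lambda_{1h}\ge\hat\lambda_{2h}\ge\cdots$. Its corresponding orthonormal eigenfunctions are denoted by $\hat\phi_{jh}$.

For a symmetric kernel $F$, let $S^\tau F$ be the symmetric kernel equal to $(F,k^-_{\tau,x}\odot k^+_{\tau,y})$ for $x\le y$. Put $S_h=\sum_\nu c_\nu S^{\nu h}$. When $t\le s$, the support of $k^-_{\tau,t}$ lies to the left of that of $k^+_{\tau,s}$. Hence $a$ does not contribute to the mean, and $E\hat\kappa_h=S_h\kappa$.

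Write $B=S_h\kappa-\kappa$ for the bias and $V=\hat\kappa_h-S_h\kappa$ for the noise. For any symmetric kernel put $F_{jl}=(\psi_j,F\psi_l)$. Then
$$(\phi_j,\hat\Gamma_h\phi_l)=\sqrt{\lambda_j\lambda_l}\,(1_{\{j=l\}}+B_{jl}+V_{jl}),\qquad V_{jl}=\mathbb G_n\big(S_h^*(\psi_j\odot\psi_l)\big), \tag{6}$$
and (3) gives
$$\sum_{j,l}F_{jl}^2\le L^2\|F\|_0^2. \tag{7}$$

The set $\{x\le y\}\subset\mathbb I^2$ consists of the triangle $T$, of $m$ segments and of finitely many points. We call these its *pieces*. Let $\|F\|_r$ be $\|F\|_0$ plus the $L^2$ norms, on the pieces, of the derivatives of $F$ of orders $1$ to $r$.

**Lemma 2.** (a) *$S_hF$ is smooth on each piece and $\|S_hF\|_r\le Ch^{-r}\|F\|_0$ for $r=0,1,2$. Moreover, $S_h^*F\to F$ in $L^2$ as $h\to0$.*

(b) *Under A1, $\|B\|_0\le Ch^\beta$. If $\beta\ge1$, also $\|B\|_1\le Ch^{\beta-1}$.*

**Proof.** At the isolated points $S^\tau$ is the identity. On every other piece,
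$$S^\tau F(z)=\int K(y)F(z+\tau(y-z))\,dy,$$
where $K$ is a smooth density supported in the interior of that convex piece.

(a) Minkowski's inequality gives $\|S^\tau\|\le(1-\tau)^{-1}$. Each derivative in $z$ can be moved to $K$ at the cost of a factor $(1-\tau)/\tau$. By density of continuous kernels, $S^\tau F\to F$. Hence $(S^\tau)^*F\to F$ weakly, and the norm bound makes the convergence strong. It remains to note that $\sum c_\nu=1$.

(b) Up to sign, $B(z)$ is an average over $y$ of the $p$th difference, with step $h$, of the $C^\beta$ function $\tau\mapsto\kappa(z+\tau(y-z))$. The same holds for $\nabla B(z)$ with the $C^{\beta-1}$ function $\tau\mapsto(1-\tau)(\nabla\kappa)(z+\tau(y-z))$. □

### 3.1. Oscillation properties

In this subsection we assume A1 and A2 with $\beta\ge1$. The first lemma shows that no eigenfunction concentrates on a short interval, even at the boundary.

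**Lemma 3.** *$\sup_t|\phi_j^{(r)}(t)|\le Cj^r$ for all $j\ge1$ and $0\le r<m$.*

**Proof.** Put $\phi=\phi_j$ and $\omega=\omega_j=\lambda_j^{-1/(2m)}$, which is of order $j$. Let $g$ and $\rho$ be the restrictions of $\psi_j$ and $\kappa\psi_j$ to $[0,1]$. Since $\kappa$ is continuous across the diagonal, $\rho'(t)=(\partial_1\kappa(t,\cdot),\psi_j)$. Thus
$$\varepsilon_j:=\sup_t|\rho(t)|+\sup_t|\rho'(t)|+\max_{x<0}|\psi_j(x)|\le C .$$
By (3), $\phi\in H^m_{\mathcal B}$ and $\phi^{(m)}=\omega^m(ag+\rho)$. Also $(\psi_j,Df)=\omega^m(\phi,f)$ for $f\in H^m_{\mathcal B}$. Integration by parts gives
$$g^{(m)}=(-1)^m\omega^m\phi,\qquad |g^{(m-1-r)}(e)|\le\varepsilon_j\quad\text{for }(e,r)\notin\mathcal B .$$

With $\alpha=a^{1/(2m)}$, define $Y=(Y_0,\dots,Y_{2m-1})$ by
$$Y_r=(\omega\alpha)^{-r}\phi^{(r)}\quad(0\le r\le m),\qquad Y_{m+r}=\alpha^{m-r}\omega^{-r}g^{(r)}\quad(1\le r<m).$$
Note that $Y_m=\alpha^m(g+\rho/a)$. Let $A$ be the orthogonal matrix with $AY=(Y_1,\dots,Y_{2m-1},(-1)^mY_0)$. Differentiating, we obtain
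$$Y'=\omega\alpha AY+R,\qquad |R(t)|\le C(|Y(t)|+\varepsilon_j). \tag{8}$$
At each endpoint $e$, the boundary conditions give
$$|Y_q(e)|\le C\varepsilon_j\quad\text{for }q\in Q_e, \tag{9}$$
where $Q_e$ contains exactly one of $r$ and $2m-1-r$ for each $r<m$. The interpolation inequality $|f^{(r)}|\le C(\omega^r|f|+\omega^{r-m}|f^{(m)}|)$, applied to $\phi$ and $g$, gives $\int|Y(t)|^2dt\le C$. Hence $\int|R(t)|\,dt\le C$.

The eigenvalues of $A$ are the roots of $\zeta^{2m}=(-1)^m$, with orthogonal eigenvectors $v_\zeta=(1,\zeta,\dots,\zeta^{2m-1})$. Write $Y=\sum U_\zeta v_\zeta$. By (8),
$$|U_\zeta(t)|\le|U_\zeta(s)|+C\quad\text{whenever }(s-t)\operatorname{Re}\zeta\ge0. \tag{10}$$
Averaging over $s$ gives $|U_\zeta(0)|\le C$ for $\operatorname{Re}\zeta\ge0$.

For the remaining roots, we claim that the map
$$(z_\zeta)_{\operatorname{Re}\zeta<0}\longmapsto\Big(\sum z_\zeta\zeta^q\Big)_{q\in Q_0}$$
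is injective. For $z$ in its kernel, let $f(t)=\sum z_\zeta e^{\zeta t}$ and $f_\tau(t)=f(\tau t)$, $\tau>0$. The derivatives of both functions of orders in $Q_0$ vanish at $0$. So all boundary terms vanish in Green's formula, and
$$0=\int_0^\infty\big(f_\tau^{(2m)}\bar f-f_\tau\bar f^{(2m)}\big)=(-1)^m(\tau^{2m}-1)\int_0^\infty f_\tau\bar f .$$
Dividing by $\tau^{2m}-1$ and letting $\tau\to1$ gives $f=0$, as claimed.

There are finitely many possible sets $Q_0$, so (9) now gives $|Y(0)|\le C$. Replacing $\zeta$ by $-\zeta$, we get $|Y(1)|\le C$ in the same way. Then (10) bounds $Y$ on $[0,1]$. □

**Proposition 1.** *$\liminf_jj^{2m+1}(\lambda_j-\lambda_{j+1})>0$. Hence A4 holds for some $L$ if and only if the eigenvalues are simple.*

**Proof.** By (3), $\psi_j\to0$ weakly. The maps $t\mapsto\kappa(t,\cdot)$ and $t\mapsto\partial_1\kappa(t,\cdot)$ are continuous from $[0,1]$ to $\mathbb H$, so $\varepsilon_j\to0$.

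If the assertion fails, then $\omega_{j+1}-\omega_j\to0$ along a subsequence. Let $Y$ now be a complex linear combination of the vectors built from $\phi_j$ and $\phi_{j+1}$, chosen so that $\int|Y_0(t)|^2dt=1$ and $U_{-i}(0)=0$. It is bounded and satisfies (8) and (9), with $\omega=\omega_j$ and with $o(1)$ in place of $\varepsilon_j$. Variation of constants gives
$$|U_\zeta(t)|\le C(e^{-c\omega t}+\omega^{-1})\quad\text{if }\operatorname{Re}\zeta<0,$$
and the same bound with $1-t$ in place of $t$ if $\operatorname{Re}\zeta>0$.

Summing geometric series, we find
$$\sum_{q=0}^{2m-1}(-1)^qY_q\overline{Y_{2m-1-q}}=2m\sum_\zeta(-\zeta)^{2m-1}U_\zeta\overline{U_{-\bar\zeta}} .$$
At $t=0$, the left side is $o(1)$ by (9). On the right, each term with $\zeta\ne\pm i$ involves a root with positive real part and is $o(1)$. Hence $U_i(0)=o(1)$. The components with $\zeta\ne\pm i$ tend to zero in $L^2$, and Gronwall's lemma then gives $U_{\pm i}\to0$ uniformly. This contradicts the normalization of $Y_0$. □

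For a function $f$ on $\mathbb I$, let $\|f\|_{BV}$ be its $L^1$ norm plus its total variation on $[0,1]$.

**Lemma 4.** (a) *$|(f,\psi_j)|\le Cj^{-1}\|f\|_{BV}$.*

(b) *If the symmetric kernel $F$ is $C^1$ on each piece, there are numbers $b_l$ with $|F_{jl}|\le b_l/j$ for all $j,l$ and $\sum b_l^2\le C\|F\|_1^2$.*

(c) *If $F$ is $C^2$ on each piece, then $|F_{jl}|\le C\|F\|_2/(jl)$.*

**Proof.** (a) By (2), there is $g$ with $\Sigma g=\Pi f$ and $|g|\le L|f|$. On $[0,1]$ we have $g=(\Pi f-\kappa g)/a$. Here $\Pi f-f$ and $\kappa g$ have Lipschitz norm at most $C|f|$, so $\|g\|_{BV}\le C\|f\|_{BV}$. By (3), $(f,\psi_j)=\lambda_j^{1/2}(g,D\phi_j)$. One integration by parts and Lemma 3 bound this by $Cj^{-m}j^{m-1}\|g\|_{BV}$.

(b) As $F$ is continuous across the diagonal, $(F\psi_l)'(t)=(\partial_1F(t,\cdot),\psi_l)$. By (a), we may take $b_l=C(|F\psi_l|+|(F\psi_l)'|)$. Now sum over $l$ using (3).

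(c) Applying (a) twice,
$$jl\,|F_{jl}|\le C\int_{\mathbb I}\|F(x,\cdot)\|_{BV}\,dx+C\int_0^1\|\partial_1F(t,\cdot)\|_{BV}\,dt .$$
The function $\partial_1F(t,\cdot)$ has one jump, of size at most $2|\nabla F(t,t)|$. The integral of this jump is at most $C\|F\|_2$, by the trace inequality on $T$. The other terms are bounded by $C\|F\|_2$ directly. □

## 4. Asymptotic results

### 4.1. Consistency and rates

Let $\delta_{TV}$ denote total variation distance and KL the Kullback–Leibler divergence. If $\Delta$ is symmetric with eigenvalues $\mu_i\in[-\frac12,\frac12]$, then
$$\mathrm{KL}\big(N(0,\Gamma^{1/2}(I+\Delta)\Gamma^{1/2}),N(0,\Gamma)\big)=\tfrac12\sum\{\mu_i-\log(1+\mu_i)\}\le\tfrac12\|\Delta\|_{\mathscr F}^2. \tag{11}$$
Let $\hat P_h$ be the centred Gaussian law whose covariance is the positive part of $\hat\Gamma_h$.

**Theorem 1.** *Let $\beta>0$. For every $P\in\mathcal G$,*
$$E\,\delta_{TV}^2(\hat P_h,P)\le C\Big(\frac1{nh^2}+h^{2\beta}\Big).$$
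*For $h\asymp n^{-1/(2\beta+2)}$, this is of order $n^{-\beta/(\beta+1)}$.*

**Proof.** By (4), $EV(x,y)^2\le C/(nh^2)$ for all $x,y$. So (7) and Lemma 2(b) give the stated bound for $E\|\Delta\|_{\mathscr F}^2$, where $\Delta=(B_{jl}+V_{jl})$. By (6), (11) and Pinsker's inequality, $\delta_{TV}\le2\|\Delta\|_{\mathscr F}$, the case $\|\Delta\|_{\mathscr F}>\frac12$ being trivial. □

The eigenfunctions require weighted norms of $\Delta$. Put
$$w_{jl}=\frac{\max(j,l)}{1+|j-l|},\qquad W_j=\operatorname{diag}(w_{jl})_{l\ge1}.$$
Then $1\le w_{jl}\le w_{jj}=j$, and
$$w_{jl}\le1+\frac{\min(j,l)}{1+|j-l|},\qquad \sum_l\frac{w_{jl}^2}{l^2}\le C. \tag{12}$$
Let $e_j$ be the unit vectors of $\ell^2$. For a bounded symmetric matrix $\Delta$, define
$$d_j=|W_j\Delta e_j|,\qquad q_j=\|W_j^{1/2}\Delta W_j^{1/2}\|,\qquad r_j=\|W_j\Delta W_j^{1/2}\| .$$

**Proposition 2.** *Assume A1, A2 and A4. Let $(\tilde\lambda_j,\tilde\phi_j)$ be the $j$th eigenpair of $\Gamma^{1/2}(I+\Delta)\Gamma^{1/2}$, where $\Delta$ acts in the basis $\{\phi_l\}$ and $(\tilde\phi_j,\phi_j)\ge0$. There is $c_0>0$ such that, if $q_j\le c_0$, then $|\tilde\lambda_j/\lambda_j-1|\le q_j/j$ and*
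$$|\tilde\phi_j-\phi_j|+\lambda_j^{-1/2}|\Gamma^{1/2}(\tilde\phi_j-\phi_j)|\le C\,(d_j+r_j^2/j).$$

**Proof.** For $k<l$, summing A4 and using (2) gives $\lambda_k-\lambda_l\ge c\lambda_k\min(l-k,k)/k$. Therefore, for some $c_1\in(0,1]$,
$$|\lambda_j-\lambda_l|\ge c_1\max(\lambda_j,\lambda_l)/w_{jl},\qquad l\ne j. \tag{13}$$
Write $W=W_j$ and take $c_0=c_1/4$. Since $\pm\Delta\le q_jW^{-1}$, the perturbed operator lies between the diagonal operators with entries $\lambda_l(1\pm q_j/w_{jl})$. By (13), their $j$th largest entries are $\lambda_j(1\pm q_j/j)$. The min–max principle gives the eigenvalue bound. It follows that $|\tilde\lambda_j-\lambda_l|\ge\frac12|\lambda_j-\lambda_l|$ for $l\ne j$.

Let $x_l=(\tilde\phi_j,\phi_l)$ and $y_l=(\lambda_l/\lambda_j)^{1/2}x_l$. Let $x'$ and $y'$ be these vectors with the $j$th coordinate set to zero. The eigenvalue equation reads $(\tilde\lambda_j-\lambda_l)x_l=\sqrt{\lambda_j\lambda_l}\,(\Delta y)_l$. So, with $C_1=2/c_1$,
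$$\max(|x_l|,|y_l|)\le C_1w_{jl}|(\Delta y)_l|,\qquad l\ne j. \tag{14}$$
Now $y=x_je_j+y'$ and $|W^{1/2}\Delta e_j|=|W^{1/2}\Delta We_j|/j\le r_j/j$. Hence
$$|W^{-1/2}y'|\le C_1|W^{1/2}\Delta y|\le C_1\big(r_j/j+q_j|W^{-1/2}y'|\big).$$
As $C_1q_j\le\frac12$, this gives $|W^{-1/2}y'|\le2C_1r_j/j$. Using (14) again,
$$\max(|x'|,|y'|)\le C_1|W\Delta y|\le C_1(d_j+2C_1r_j^2/j).$$
Since $0\le1-x_j\le|x'|$, the result follows. □

We write $d_j(B)$, $d_j(V)$ and so on for these quantities computed from the matrices $(B_{kl})$ and $(V_{kl})$.

**Proposition 3.** *Assume A1–A3 with $\beta>1$, and let $n\ge3$ and $h\ge n^{-1/2}\log^2n$.*

(a) *The bias satisfies*
$$\sum_jd_j(B)^2+\sup_jq_j(B)^2+\Big\{\sum_j\frac{r_j(B)^4}{j^2}\Big\}^{1/2}\le Ch^{2\beta-2}.$$

(b) *$E\sum_jd_j(V)^2\le C/(nh^3)$. Moreover, with probability at least $1-n^{-2}$, we have $\sup_jq_j(V)^2\le C\log^3n/(nh^2)$ and*
$$\sup_jd_j(V)^2\le\frac{C\log n}{nh^2},\qquad \sum_jd_j(V)^2\le\frac{C\log n}{nh^3},$$
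$$\sup_j\frac{r_j(V)^4}{j^2}\le\frac C{nh^2},\qquad \sum_j\frac{r_j(V)^4}{j^2}\le\frac C{nh^3}.$$

**Proof.** We bound operator norms by Hilbert–Schmidt norms.

(a) By Lemmas 2(b) and 4(b), $|B_{kl}|\le b_l/k$ with $\sum b_l^2\le Ch^{2\beta-2}$. Using (12) and the symmetry of $B$,
$$d_j(B)^2\le Cb_j^2,\qquad q_j(B)^2\le\sum_{k,l}w_{jk}^2B_{kl}^2\le C\sum_lb_l^2,\qquad \frac{r_j(B)^2}j\le C\sum_lb_l^2\frac{w_{jl}}j .$$
By Minkowski's inequality and (12), the last sequence has $\ell^2$ norm at most $C\sum b_l^2$.

(b) Let $u_k=\min\{1,1/(kh)\}$. If $\|F\|_0\le1$, then (7) and Lemmas 2(a) and 4 bound $|(S_hF)_{kl}|$ by $C$ times each of $1$, $(kh)^{-1}$, $(lh)^{-1}$ and $(klh^2)^{-1}$. By duality,
$$\|S_h^*(\psi_k\odot\psi_l)\|_0\le Cu_ku_l .$$
Put $v_k=u_k^{7/4}$. By (4) and (6), $EV_{kl}^2\le Cv_kv_l/n$.

Next apply the tail bound in (4) with $x=2\log(3nkl)$. Since $k\le n/u_k$, we have $x\le C\{\log n+\log(1/(u_ku_l))\}$. A union bound shows that, with probability at least $1-n^{-2}$,
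$$V_{kl}^2\le C\,\frac{\log n}n\,v_kv_l\quad\text{for all }k,l. \tag{15}$$

We have $\sum v_k\le C/h$, $kv_k\le1/h$ and $\sum(kv_k)^2\le Ch^{-3}$. By (12),
$$A_j:=\sum_kw_{jk}v_k\le\frac Ch+\sum_k\frac{kv_k}{1+|j-k|}\le\frac{C\log n}h ,$$
where the terms with $|j-k|>1/h$ are bounded by the Cauchy–Schwarz inequality. Similarly,
$$A_j':=\frac1j\sum_kw_{jk}^2v_k\le\frac C{jh}+2\sum_k\frac{kv_k}{(1+|j-k|)^2}.$$
Hence $\sup_jA_j'\le C/h$ and, by Young's inequality, $\sum_jA_j'^2\le Ch^{-3}$. In particular $\sum_jjv_jA_j'\le Ch^{-3}$.

Now $Ed_j(V)^2\le Cjv_jA_j'/n$. On the event (15), the quantities $d_j(V)^2$, $q_j(V)^2$ and $r_j(V)^2/j$ are at most $C\log n/n$ times $jv_jA_j'$, $A_j^2$ and $A_jA_j'$, respectively. All the assertions follow, using $nh^2\ge\log^4n$ for those on $r_j$. □

Let $\delta(f,g)=\min(|f-g|,|f+g|)$. For sequences of functions $f=(f_j)$ and $g=(g_j)$, define the pseudometrics
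$$\delta_\infty(f,g)=1\wedge\sup_j\delta(f_j,g_j),\qquad \delta_2(f,g)=1\wedge\Big\{\sum_j\delta(f_j,g_j)^2\Big\}^{1/2}.$$
Choose signs so that $(\hat\phi_{jh},\phi_j)\ge0$. For a new curve $X$, independent of the sample, the estimated scores are $\hat\xi_{jh}=\hat\lambda_{jh}^{-1/2}(X,\hat\phi_{jh})$. Let $E_X$ denote expectation over this curve only. The total error of the estimated expansion is
$$\mathcal E_h=\sum_{j=1}^\infty\Big\{|\hat\phi_{jh}-\phi_j|^2+\big(\hat\lambda_{jh}/\lambda_j-1\big)^2+E_X(\hat\xi_{jh}-\xi_j)^2\Big\}.$$
The two propositions combine to give our main result.

**Theorem 2** (The complete expansion). *Let $\beta>1$, $n\ge3$ and $n^{-1/2}\log^2n\le h\le1/(2p)$. For every law in $\mathcal P$,*

(a) $\displaystyle E\,\delta_\infty^2(\hat\phi_h,\phi)\le C\Big(\frac{\log n}{nh^2}+h^{2\beta-2}\Big)$;

(b) $\displaystyle E\,\delta_2^2(\hat\phi_h,\phi)\le E(1\wedge\mathcal E_h)\le C\Big(\frac1{nh^3}+h^{2\beta-2}\Big)$.

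*The choice $h\asymp(\log n/n)^{1/(2\beta)}$ gives the rate $(\log n/n)^{(\beta-1)/\beta}$ in (a). The choice $h\asymp n^{-1/(2\beta+1)}$ gives the rate $n^{-(2\beta-2)/(2\beta+1)}$ in (b).*

**Proof.** The losses are bounded, so we may assume that $n$ is large and $h$ is small. On the event (15),
$$\sup_jq_j^2\le C\Big(\frac{\log^3n}{nh^2}+h^{2\beta-2}\Big)\le c_0^2 . \tag{16}$$
By (6), Proposition 2 then applies to all $j$ at once. It gives $|\hat\phi_{jh}-\phi_j|^2\le C(d_j^2+r_j^4/j^2)$. It also bounds the $j$th term of $\mathcal E_h$ by $C(d_j^2+r_j^4/j^2+q_j^2/j^2)$, because
$$\{E_X(\hat\xi_{jh}-\xi_j)^2\}^{1/2}\le\hat\lambda_{jh}^{-1/2}|\Gamma^{1/2}(\hat\phi_{jh}-\phi_j)|+\big|(\lambda_j/\hat\lambda_{jh})^{1/2}-1\big| .$$
Distinguishing whether or not $h\le\log^{-3}n$ shows that the middle term of (16) is bounded by a constant times the right side of (b). Proposition 3 bounds the remaining terms. The complement of (15) contributes at most $n^{-2}$. □

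**Remark 1.** For the expansion as a whole there is a trade-off between bias and variance, although the curves are observed without error. The optimal bandwidth depends on the loss, and it is smaller for the eigenfunctions than for the law.

**Remark 2.** Complete observation is what makes $a$ exactly available. If $a$ is replaced in (5) by an approximation with uniform error $\eta$, then $d_j$, $q_j$ and $r_j/\sqrt j$ change by at most $Lj\eta$. The bound on $|\hat\phi_{jh}-\phi_j|$ then acquires a term $Cj\eta$, for $j\le c/\eta$. We do not treat noisy observations or fractional orders $m$.

### 4.2. Bandwidth selection and asymptotic distribution

The method of Lepskii (1990) gives a bandwidth that uses neither $\beta$ nor $L$. Let $\mathcal H_n$ be the set of powers of $2$ in $[n^{-1/3},1/(2p)]$, and put $t(h)=(nh^3)^{-1/2}\log n$. Let $\hat h$ be the largest $h\in\mathcal H_n$ such that $\delta_2(\hat\phi_h,\hat\phi_{h'})\le t(h')$ for all $h'\le h$ in $\mathcal H_n$.

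**Corollary 1.** *If $1<\beta\le p$, then for all large $n$,*
$$\sup_{\mathcal P}E\,\delta_2^2(\hat\phi_{\hat h},\phi)\le C\,(\log^2n/n)^{(2\beta-2)/(2\beta+1)}.$$

**Proof.** By Propositions 2 and 3, with probability at least $1-1/n$,
$$\delta_2(\hat\phi_h,\phi)\le t(h)/4+C_2h^{\beta-1}\quad\text{for all }h\in\mathcal H_n .$$
Let $h^*$ be the largest $h\in\mathcal H_n$ with $C_2h^{\beta-1}\le t(h)/4$, so that $h^*\asymp(\log^2n/n)^{1/(2\beta+1)}$. On this event, the triangle inequality gives first $\hat h\ge h^*$, and then $\delta_2(\hat\phi_{\hat h},\phi)\le\frac32t(h^*)$. □

With a small bandwidth, nothing is lost for the leading components.

**Proposition 4.** *Assume A1–A3 with $\beta>0$. If $nh^{2\beta}\to0$, then $\sqrt n\,\|\hat\Gamma_h-\Gamma_n\|_{\mathscr F}\to0$ in probability, where $\Gamma_n=n^{-1}\sum X_i\otimes X_i$.*

**Proof.** The entries of $\Gamma_n-\Gamma$ are $\sqrt{\lambda_j\lambda_l}\,\mathbb G_n(\psi_j\odot\psi_l)$. By (4), (6), (7) and Lemma 2(b),
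$$nE\|\hat\Gamma_h-\Gamma_n\|_{\mathscr F}^2\le Cnh^{2\beta}+C\sum_{j,l}\lambda_j\lambda_l\,\|(S_h^*-I)(\psi_j\odot\psi_l)\|_0^2 .$$
The sum tends to zero by Lemma 2(a) and dominated convergence. □

Thus, for laws in $\mathcal P$ with $\beta>1$, any bandwidth with $n^{-1/2}\log^2n\le h=o(n^{-1/(2\beta)})$ is consistent uniformly in $j$. At the same time, each fixed eigenpair keeps the root-$n$ limit law of its empirical counterpart.

### 4.3. Optimality

We use Fano's lemma in the following form (see Tsybakov, 2009, Chapter 2). Suppose that $N\ge4$ laws $P_\theta$ have parameters at mutual distance at least $2\eta$, and that $n\,\mathrm{KL}(P_\theta,P_0)\le\frac14\log N$ for a fixed law $P_0$. Then every estimate has error at least $\eta$, with probability at least $\frac14$, under one of them.

Our $P_0$ is the Gaussian law with
$$\phi_j(t)=\sqrt2\sin(\pi jt),\qquad\lambda_j=(\pi j)^{-2m}.$$
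Its covariance $\gamma_0$ is a polynomial on $T$ and has $a\equiv1$. The set $\mathcal B$ consists of the pairs with $r$ even. Integration by parts shows that the reproducing kernel space is $H^m_{\mathcal B}$, with norm $|f^{(m)}|$. From now on $L$ is large enough, in terms of $m$ and $\beta$. In particular, $\gamma_0$ satisfies A1, A2 and A4 with $L/2$.

**Theorem 3.** *For all large $n$, and with infima over all estimates:*

(a) *if $\beta\ge0$, then $\inf\sup_{\mathcal G}E\,\delta_{TV}^2\ge c\,n^{-\beta/(\beta+1)}$;*

(b) *if $\beta>1$, then*
$$\inf\sup_{\mathcal P\cap\mathcal G}E\,\delta_\infty^2\ge c\Big(\frac{\log n}n\Big)^{(\beta-1)/\beta},\qquad \inf\sup_{\mathcal P\cap\mathcal G}E\,\delta_2^2\ge c\,n^{-(2\beta-2)/(2\beta+1)};$$

(c) *if $0\le\beta\le1$, then both risks in (b) are at least $c$.*

*These bounds hold even when $m$, $a$ and $\mathcal B$ are known.*

**Proof.** We use Gaussian laws with covariance $\gamma_0+G$. The kernel $G$ will be smooth on the square, with $C^{2m+\beta}$ norm at most $1$ and $\|\Gamma_0^{-1/2}G\Gamma_0^{-1/2}\|\le\frac12$. These laws belong to $\mathcal G$ and share $a$ and $\mathcal B$. Below, $\epsilon>0$ is a small constant.

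(a) Take $f\in C_c^\infty(0,1)$ with $|f^{(m)}|=1$, and let $f_k(t)=M^{1/2-m}f(Mt-k)$ for $0\le k<M$. For a symmetric zero–one matrix $\theta$, put
$$G_\theta=\epsilon M^{-1-\beta}\sum_{k,l}\theta_{kl}\,f_k\otimes f_l .$$
Its Hölder norm is at most $C\epsilon$. The functions $\Gamma_0^{-1/2}f_k$ are orthonormal, so the relative perturbation has matrix $\epsilon M^{-1-\beta}\theta$. The Varshamov–Gilbert lemma gives $N$ such matrices, with $\log N\ge cM^2$, any two of which differ in at least $cM^2$ entries.

For centred Gaussian vectors with covariance matrices $\Lambda_1,\Lambda_2>0$, Devroye et al. (2018) show that
$$\delta_{TV}\ge\tfrac1{100}\min\{1,\|\Lambda_1^{-1/2}\Lambda_2\Lambda_1^{-1/2}-I\|_{\mathscr F}\}.$$
Applied to the whitened coordinates along $\Gamma_0^{-1/2}f_k$, this shows that our laws are $c\epsilon M^{-\beta}$ apart. By (11), $n\,\mathrm{KL}\le\epsilon^2nM^{-2\beta}$. Fano's lemma applies with $M=\lceil n^{1/(2\beta+2)}\rceil$.

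(b), (c) For a real vector $\theta=(\theta_k)_{M\le k<2M}$, let $\|\theta\|_*=\sup_x|\sum\theta_ke^{ikx}|\ge|\theta|$, and put
$$G_\theta=M^{-2m-1}\sum_k\theta_k(\phi_{2k}\otimes\phi_{2k+1}+\phi_{2k+1}\otimes\phi_{2k}).$$
Writing the products of sines as sums of cosines gives $\sup|G_\theta|\le4M^{-2m-1}\|\theta\|_*$. By Bernstein's inequality, the Hölder norm is at most $CM^{\beta-1}\|\theta\|_*$. We require
$$\|\theta\|_*\le\varrho:=\epsilon\min(1,M^{1-\beta}).$$
Only eigenvalues with index in $[2M,4M)$ move, each by at most $\epsilon M^{-2m-1}$, so A4 is preserved. The pair $(\phi_{2k},\phi_{2k+1})$ rotates by the angle
$$\frac12\arctan\frac{2\theta_kM^{-2m-1}}{\lambda_{2k}-\lambda_{2k+1}} .$$
Hence the bases for $\theta$ and $\theta'$ satisfy $\delta_\infty\ge c\max_k|\theta_k-\theta'_k|$ and $\delta_2\ge c|\theta-\theta'|$. By (11), $n\,\mathrm{KL}\le Cn\varrho^2/M^2$.

For $\delta_\infty$, use the $M$ vectors $\varrho e_k$. Take $M=\lceil(n/\log n)^{1/(2\beta)}\rceil$ if $\beta>1$, and $M=n$ if $\beta\le1$. Fano's lemma gives the first bound in (b). Since $\delta_2\ge\delta_\infty$, it also gives (c).

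For $\delta_2$, let $g$ be a standard normal vector in $\mathbb R^M$. Evaluate the real and imaginary parts of $\sum g_ke^{i(k-M)x}$ at $8M$ equally spaced points of the circle. By the inequality of Šidák (1967), the probability that these $16M$ Gaussian variables all lie in $[-\sqrt M,\sqrt M]$ is at least the product of the individual probabilities, hence at least $2^{-16M}$. On that event, Bernstein's inequality gives $\|g\|_*\le\sqrt{2M}/(1-\pi/8)\le3\sqrt M$.

A Euclidean ball of radius $c\sqrt M$ has Gaussian measure at most $(c\sqrt e)^M$. So, for a small absolute $c$, the set $\{\|\theta\|_*\le3\sqrt M\}$ contains $4^M$ points at mutual distance at least $c\sqrt M$. Multiply them by $\varrho/(3\sqrt M)$ and apply Fano's lemma with $M=\lceil n^{1/(2\beta+1)}\rceil$. □

### 4.4. Smoothed curves and dependent scores

Let $\mathbf K:C[0,1]\to L^2(0,1)$ be a non-random bounded linear map, which may depend on $n$ and $j$. Let $\tilde\phi_j$ be the $j$th eigenfunction of $n^{-1}\sum\mathbf KX_i\otimes\mathbf KX_i$, taken to be zero if the $j$th eigenvalue is zero or multiple. This covers ordinary principal components, and the estimate of Boente and Fraiman (2000) with any kernel and any non-random bandwidth.

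**Theorem 4.** *Let $\beta\ge0$ and let $L$ be large enough. There is a constant $C$ such that, whenever $j\ge C\sqrt n$:*

(a) *$\sup_{\mathcal P\cap\mathcal G}E\,\delta(\tilde\phi_j,\phi_j)^2\ge1/100$ for every $\mathbf K$;*

(b) *if A3 is replaced by the condition that $X$ is a mixture of two centred Gaussian processes with covariances between $\Gamma/3$ and $3\Gamma$, then every estimate of $\phi_j$ has maximal risk at least $1/16$.*

**Proof.** Let $\chi(t)=t^{m+1}(1-t)^{m+1}$, so that $|\chi'(t)|\le\frac12$. For $0\le\theta\le1$, define a unitary operator by
$$U_\theta f(t)=\sqrt{1+\theta\chi'(t)}\;f(t+\theta\chi(t)).$$
It is an isomorphism of $H^m$ that preserves boundary derivatives of order less than $m$. The covariance $\Gamma_\theta=U_\theta\Gamma_0U_\theta^*$ has $a=(1+\theta\chi')^{2m}$, the same eigenvalues and set $\mathcal B$ as $\Gamma_0$, and eigenfunctions $\phi_{j,\theta}=U_\theta\phi_j$. So it satisfies A1, A2 and A4. The corresponding $\Sigma_\theta$ is smooth in $\theta$, and (2) gives
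$$\pm\dot\Sigma_\theta\le C_3\Sigma_{\theta'}\quad\text{for all }\theta,\theta'. \tag{17}$$

For fixed $z$ and $\theta_1=z/(\pi j)$, the Riemann–Lebesgue lemma gives $(\phi_{j,\theta_1},\phi_j)\to\int_0^1\cos(z\chi(t))\,dt$ as $j\to\infty$. This integral tends to zero as $z\to\infty$. We can therefore fix $z$ so that, for all large $j$,
$$\delta(\phi_{j,\theta_1},\phi_{j,0})\ge1. \tag{18}$$

(a) Suppose the assertion fails. Then $E_\theta(\tilde\phi_j,\phi_{j,\theta})^2>0.99$ for all $\theta$. Let $\Lambda_\theta=(\mathbf KJ)\Sigma_\theta(\mathbf KJ)^*$ be the covariance of $\mathbf KX$, and let $\mathbf M_\theta=E_\theta(\tilde\phi_j\otimes\tilde\phi_j)$. The trace of $\mathbf M_\theta$ is at most one, so it has one eigenvalue above $0.99$ and all the others below $0.01$. Its leading unit eigenvector $f_\theta$, suitably signed, satisfies $(f_\theta,\phi_{j,\theta})^2>0.98$ and $|f_\theta-\phi_{j,\theta}|\le0.15$.

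Reflection along an eigenvector of $\Lambda_\theta$ preserves the law of $\mathbf KX$. Hence every orthonormal eigenbasis of $\Lambda_\theta$ diagonalizes $\mathbf M_\theta$ and contains $\pm f_\theta$. The eigenvalue $\mu$ of $\Lambda_\theta$ at $f_\theta$ is positive, because $\tilde\phi_j$ is a.s. orthogonal to $\ker\Lambda_\theta$.

Let $f'$ be another member of the basis, with eigenvalue $\mu'>0$. Exchanging $\mu$ and $\mu'$ changes the mean of $(\tilde\phi_j,f_\theta)^2$ by at least $0.98$. The divergence between the two sample laws is $n(\mu-\mu')^2/(2\mu\mu')$. Pinsker's inequality therefore gives
$$\mu\mu'\le n(\mu-\mu')^2 .$$

In particular $\mu$ is simple, so its eigenvector has a local $C^1$ continuation in $\theta$. The continuation stays close to $\phi_{j,\theta}$, so it cannot be orthogonal to $f_\theta$ and must equal it. By (17), $\dot\Lambda_\theta=\Lambda_\theta^{1/2}H\Lambda_\theta^{1/2}$ with $\|H\|\le C_3$. Thus
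$$|\dot f_\theta|^2=\sum_{f'}\frac{\mu\mu'}{(\mu-\mu')^2}(f',Hf_\theta)^2\le C_3^2\,n .$$
It follows that $|\phi_{j,\theta_1}-\phi_{j,0}|\le0.3+C_3\theta_1\sqrt n$. This contradicts (18) when $j\ge C\sqrt n$.

(b) Put $\eta=2C_3\theta_1$ and $\Sigma^\pm=\Sigma_0\pm(\Sigma_{\theta_1}-\Sigma_0)/\eta$. By (17), $\frac12\Sigma_0\le\Sigma^\pm\le\frac32\Sigma_0$, so the operators $J\Sigma^\pm J^*$ define continuous Gaussian processes. Their mixture with equal weights has covariance $\Gamma_0$. Their mixture with weights $(1\pm\eta)/2$ has covariance $\Gamma_{\theta_1}$.

The divergence between the two sample laws is at most $n\eta^2$, which is at most $\frac14$ when $j\ge C\sqrt n$. Their total variation distance is then below $\frac12$. By (18), every estimate has error at least $\frac12$, with probability at least $\frac14$, under one of them. □
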